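# Correlations of Eigenvectors for Non-Hermitian Random Matrices of Finite Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janik, Nörenberg, Nowak, Papp and Zahed expressed the diagonal correlator of left and right eigenvectors through the off-diagonal elements of the generalized Green's function. We prove their relation for the diluted complex Ginibre ensemble, in which the mean number $d$ of nonzero entries per row is a sufficiently large constant, independent of the size $N$. The result holds in the annulus $1<|z|<(1-\varepsilon)\sqrt d$. The overlaps are cut off at $TN$, with $T\to\infty$ after $N\to\infty$; without a cutoff the correlator is infinite. The proof also determines the limiting law of the unregularized resolvent in this annulus.

## 1. Introduction

The non-orthogonality of eigenvectors of random matrices has been studied intensively since the work of Chalker and Mehlig [1]. Janik, Nörenberg, Nowak, Papp and Zahed [2] proposed that, for general ensembles, the diagonal correlator is

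$$O(z)=-\frac N\pi\,\mathcal G_{q\bar q}\,\mathcal G_{\bar qq}.\tag{1}$$

Their argument factorizes an average of two traces after a regulator has been removed at fixed $N$. The Green's functions in (1), however, are computed in the opposite order of limits. The relation is widely used, for example in [3], but the exchange of limits needs a proof.

For dense matrices much is now known. The law of the diagonal overlap was found for Ginibre's ensemble in [4], and Osman [5] proved its universality for independent entries. In [6] he treated sparse matrices with $N^c$ entries per row and indicated that the eigenvector results extend to them. In these cases the answer is Ginibre's, and it is obtained by comparison with matrices that have a Gaussian component.

With a bounded mean number of entries per row, the answer is no longer Ginibre's. The Green's function varies from site to site and obeys cavity equations [7]. Even the convergence of the eigenvalue density is recent. It was proved by Sah, Sahasrabudhe and Sawhney [8] for Bernoulli entries and by He and Huang [9] for regular digraphs. Localization and delocalization on directed graphs are studied in [10]. We know of no earlier determination of the bulk overlaps at bounded mean degree.

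Here we prove (1), with a cutoff removed after $N\to\infty$, for the diluted Ginibre ensemble of large fixed mean degree, away from the origin and the spectral edge.

Section 2 defines the model, Section 3 states the results, and Section 4 is a summary. The proofs are in the Appendices.

## 2. The diluted Ginibre model

Each ordered pair $(x,y)$ of $N$ vertices, including $x=y$, carries an independent Poisson$(d/N)$ number of edges $e$ from $x_e=x$ to $y_e=y$. The edges have independent weights $J_e$ with density $\gamma(J)=\pi^{-1}e^{-|J|^2}$. The entry $M_{xy}$ is the sum of the weights from $x$ to $y$. Thus $M$ has i.i.d. entries, and $M^T$ and $e^{i\theta}M$ have the same law as $M$. We write

$$Y=M-z,\qquad G=Y^{-1}.$$

The polynomial $\det(M-z)$ is affine in each $J_e$ and equals $(-z)^N$ at $J=0$. Its only possible repeated factor is therefore $z$, so nonzero eigenvalues $\lambda_a$ are almost surely simple. For right and left eigenvectors with $L_a^TR_a=1$, put

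$$O_{aa}=\sum_y|R_a(y)|^2\sum_x|L_a(x)|^2,\qquad O(z)=\mathbb E\,\frac1N\sum_aO_{aa}\,\delta(z-\lambda_a).$$

Taken literally, $O(z)$ is infinite for $N\ge2$. With positive probability a component of the graph consists of two loops $J_1,J_2$ joined by an edge $J_3$. Its overlaps equal $1+|J_3|^2/|J_1-J_2|^2$, which has infinite mean. A cutoff is thus unavoidable.

The right side of (1) is $Nv(z)^2/\pi$, where

$$v(z)=i\mathcal G_{q\bar q}=i\mathcal G_{\bar qq}=\lim_{\eta\downarrow0}\lim_{N\to\infty}\mathbb E\,\frac1N\operatorname{Tr}\frac{\eta}{YY^*+\eta^2}.\tag{2}$$

The neighbourhood of a uniform vertex, marked by the moduli $|J_e|$, converges to a directed tree with Poisson$(d)$ incoming and outgoing edges. Its *forward tree*, the part reached from the root by directed paths, is infinite with probability $\sigma=1-e^{-d\sigma}>0$. The *backward tree* is defined by reversing the edges.

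The diagonal entries of $\eta(Y^*Y+\eta^2)^{-1}$ and $\eta(YY^*+\eta^2)^{-1}$ converge to functions $g(\eta)$ and $\tilde g(\eta)$ of this tree (Appendix C). They have the same law and satisfy the cavity equations [7]

$$g=\frac{\alpha}{|z|^2+\alpha\beta},\quad \tilde g=\frac{\beta}{|z|^2+\alpha\beta},\quad \alpha=\eta+\sum_{\rm out}|J_i|^2g_i,\quad \beta=\eta+\sum_{\rm in}|J_j|^2\tilde g_j.\tag{3}$$

Here $g_i,\tilde g_j$ belong to the independent subtrees at the neighbours of the root.

## 3. Formula and results

Fix $0<\varepsilon<1/2$ and let $\mathcal A=\{1<|z|<(1-\varepsilon)\sqrt d\}$.

**Theorem 1.** *There is $d_0(\varepsilon)$ such that the following holds for every fixed $d\ge d_0$.*

*(i) For $z\in\mathcal A$, $g(\eta)$ converges in $L^1$ as $\eta\downarrow0$. The limit $g$ is positive exactly when the forward tree is infinite, almost surely. In particular, $v(z)=\mathbb Eg$ exists and is positive. It is locally bounded on $\mathcal A$.*

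*(ii) For continuous $f\ge0$ with compact support in $\mathcal A$,*

$$\lim_{T\to\infty}\lim_{N\to\infty}\mathbb E\,\frac1N\sum_af(\lambda_a)\min\Big(\frac{O_{aa}}N,T\Big)=-\frac1\pi\int f\,\mathcal G_{q\bar q}\,\mathcal G_{\bar qq}\,d^2z.\tag{4}$$

*The inner limit may be read as either $\liminf$ or $\limsup$.*

This fixes the order of the overlaps in any closed disc in $\mathcal A$. The expected number of eigenvalues there with $O_{aa}>TN$ is at most $(C/T+o(1))N$. For some $c>0$, the expected number with $cN\le O_{aa}\le N/c$ is at least $cN$.

The next result replaces the factorization used in [2]. The $k\times k$ *spherical ensemble* is the law of $X_1X_2^{-1}$ for independent Ginibre matrices. Its density is proportional to $\det(1+ZZ^*)^{-2k}$. It is invariant under left and right unitary multiplication, and its square corners are again spherical.

**Theorem 2.** *Let $d\ge d_0$ and $z\in\mathcal A$. For independent uniform vertices $x_1,\dots,x_k,y_1,\dots,y_k$, jointly with their neighbourhoods,*

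$$(G_{y_ix_j})_{i,j\le k}\ \Longrightarrow\ \big(\sqrt{g_i\tilde g_j}\,Z_{ij}\big)_{i,j\le k}.\tag{5}$$

*Here $g_i,\tilde g_j$ are the $\eta\downarrow0$ limits on the trees at $y_i,x_j$, and $Z$ is spherical and independent of the trees.*

The resolvent therefore keeps fluctuating at $\eta=0$, but its scale factorizes. A link between complex Cauchy tails of the resolvent and $O(z)$ was conjectured for rotationally invariant ensembles in [11]. To pass from (5) to (4), we must also exclude eigenvector weight on rare sites and overlap weight on rare eigenvalues.

Several ingredients have precedents:

- Bounding a coordinate by a projection onto a larger kernel is close to [12].
- Expansion is used to spread approximate null vectors in [8], and the core of Appendix B follows [13].
- Inequality (C3) is a quantitative form of the concavity of the Bethe entropy [14].
- Spherical matrices serve as regulators in [15].
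- Gaussian eigenvectors are derived from an extremal principle, by a different method, in [16].

## 4. Summary

The relation of [2] holds, in the form (4), for the diluted Ginibre ensemble of large fixed mean degree on the annulus $\mathcal A$. Its right side is the squared mean of the solution of the cavity equations.

We have not treated small $d$, the disc $|z|\le1$, or the spectral edge. Nor have we found the law of a single overlap. In particular, the lower bound of order $N$ is proved for a positive fraction of the eigenvalues, not for almost all.

## Appendix A. Proof of Eq. (4)

Norms are normalized: $\|u\|_r=(N^{-1}\sum_y|u(y)|^r)^{1/r}$. Constants may depend on $d$ and $\varepsilon$, except in bounds written as $e^{-cd}$ or $(Cd)^t$, where they depend only on $\varepsilon$. We often use Mecke's formula: the expectation of a sum over edges equals $dN$ times the expectation with one independent uniform edge added.

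Call an edge *moderate* if $1/A\le|J_e|\le A$. Choose $A=A(\varepsilon)$ so that this has probability at least $0.99$ and $\mathbb E|J|^21_{\rm moderate}\ge1-\varepsilon/8$. Let $\mathcal C^*$ be the largest vertex set in which every vertex receives moderate edges from $\mathcal C^*$ with $\sum|J_e|^2\ge(1-\varepsilon/2)d$.

The following lemmas are proved in Appendix B.

**Lemma 1.** *For $z\in\mathcal A$ and $R=Ge_x$, we have $\mathbb E\big(\|R1_{\mathcal C^*}\|_8/\|R\|_2\big)^{384}\le C$.*

**Lemma 2.** *Let $\delta,\rho>0$. For large $N$ there is an event of probability at least $1-\delta$, determined by the graph and the moduli, with the following properties. On it there are a vertex set $\mathcal C$ and a set $\mathcal Z\subset\mathbb C$ of at most $C_\delta$ points, which rotates under $M\mapsto e^{i\theta}M$, such that:*

*(a) $\mathcal C\subset\mathcal C^*$, even if $\mathcal C^*$ is computed after deleting one edge. At least $dN/4$ edges lead from any set of $0.8N$ vertices to any other such set.*

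*(b) For $z\in\mathcal A$ with $\operatorname{dist}(z,\mathcal Z)\ge\rho$, every vector $u$, and $r=2,4$,*
$$\|u\|_r\le C\big(\|u1_{\mathcal C}\|_{2r}+\|Yu\|_\infty\big).$$

*(c) For such $z$ and $\kappa\ge1$, suppose that $\|u\|_2=1$, $\|u1_{\mathcal C}\|_8\le\kappa$ and $\|Yu\|_\infty\le c\kappa^{-48}$. Then $|u|\ge c\kappa^{-48}$ at $0.9N$ vertices.*

*Here $C$ and $c$ may depend on $\delta$ and $\rho$.*

Call $z$ *regular* if these events hold for $M$ and $M^T$, and $z$ is at distance at least $\rho$ from both sets $\mathcal Z$. By rotation invariance, a fixed $z\in\mathcal A$ is regular with probability at least $1-2\delta-O_\delta(\rho)$.

**Lemma 3.** *For $z\in\mathcal A$, let $\Delta_\eta=N^{-1}\log\det(1+\eta^2(Y^*Y)^{-1})$. Then $\lim_{\eta\downarrow0}\limsup_N\mathbb E\Delta_\eta=0$.*

We also use Theorems 1(i) and 2, which are proved in Appendices C and D.

### 1. An exact identity

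For an eigenvalue $\lambda_a$ and an edge $e$, put

$$P_e=R_a(y_e)L_a(x_e)=\frac{\partial\lambda_a}{\partial J_e},\qquad \omega_e=\frac{|R_a(y_e)L_a(x_e)|^2}{\|R_a\|_2^2\|L_a\|_2^2}=\frac{N^2|P_e|^2}{O_{aa}}.$$

Adding an edge $(x,y)$ of weight $J$ multiplies $\det Y$ by $1+JG_{yx}$. It creates an eigenvalue at $z$ when $J=-1/G_{yx}$, with eigenvectors proportional to $R=Ge_x$ and $L=G^Te_y$. Changing variables from $J$ to $z$ in Mecke's formula gives, for $h\ge0$,

$$\mathbb E\sum_af(\lambda_a)\frac1{dN}\sum_e|P_e|^2\,h(M,\lambda_a,e)=\int f(z)\,\mathbb E\big[\gamma(-1/G_{yx})\,h\big]\,d^2z.\tag{A1}$$

On the right, $x,y$ are uniform and $h$ is evaluated on the enlarged graph. The integrand is zero if $G_{yx}=0$.

Let $\chi:[0,\infty)\to[0,1]$ be continuous and nondecreasing, zero on $[0,1/2]$ and one on $[1,\infty)$. Define

$$W_t=\frac1{dN}\sum_e\chi(t\omega_e),\qquad \mu_N(F)=\mathbb E\sum_af(\lambda_a)\frac{O_{aa}}{N^2}F_a,$$

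where $F_a$ is a function of the eigenvalue and of $M$. Writing $\omega$ for the value at the added edge, (A1) yields

$$\mu_N(F1_{W_t\ge1/4})=\int f\ \mathbb E\Big[\gamma(-1/G_{yx})\,\frac{\chi(t\omega)}{\omega}\,\frac{F1_{W_t\ge1/4}}{W_t}\Big]d^2z.\tag{A2}$$

For fixed $t$ and $0\le F\le1$ the integrand is bounded, and it tends to zero with $G_{yx}$. Hence we need only study the event that $|G_{yx}|$ exceeds an arbitrary fixed positive number.

### 2. The main term

By Theorem 2, the empirical law of the entries of $R$ converges in distribution, jointly with the array (5). Lemmas 1 and 2(b) give $\|R\|_4\le C\|R\|_2+C$ with probability arbitrarily close to one. The Paley–Zygmund inequality then makes $\|R\|_2$ tight, and hence $\|R\|_4$ as well.

Second moments therefore converge. With $g$ taken at $y$ and $\tilde g$ at $x$,

$$G_{yx}\Rightarrow\sqrt{g\tilde g}\,Z_{11},\qquad \|R\|_2^2\Rightarrow v\tilde g\,a^2,\qquad \|L\|_2^2\Rightarrow vg\,b^2.$$

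Here $a^2$ and $b^2$ are the limiting averages of $|Z_{i1}|^2$ and $|Z_{1j}|^2$. On the event under study, the empirical laws of $|R|^2/\|R\|_2^2$ and $|L|^2/\|L\|_2^2$ converge to the deterministic law of $g|\zeta|^2/v$, with $\zeta$ an independent standard complex Gaussian.

For fixed $r$, the vector $R$ vanishes at all but $o(N)$ of the vertices whose forward tree dies within $r$ generations. The remaining vertices have density tending to $\sigma$ as $r\to\infty$. On the other hand, $|R|^2\ge t^{-1/2}\|R\|_2^2$ on a set whose limiting density tends to $\sigma$ as $t\to\infty$. The same holds for $L$ with backward trees.

Degrees are uniformly integrable, and the two trees at the ends of a typical edge are independent. Consequently, with probability tending to one on our event,

$$|W_t-\sigma^2|\le\epsilon_t,\qquad\text{where }\epsilon_t\to0\text{ is deterministic}.\tag{A3}$$

Integrate $Z_{22}$ out of the $2\times2$ spherical density. Given $Z_{11}=w$, the entries $Z_{12}$ and $Z_{21}$ are then independent, with density proportional to $(1+|w|^2+|\cdot|^2)^{-3}$. By separate exchangeability of rows and columns,

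$$\mathbb E[a^2b^2\mid Z_{11}=w]=\mathbb E\big[|Z_{21}Z_{12}|^2\mid Z_{11}=w\big]=(1+|w|^2)^2.$$

The density of $Z_{11}$ is $\pi^{-1}(1+|w|^2)^{-2}$, and $1/\omega\Rightarrow v^2a^2b^2/(g\tilde g|Z_{11}|^4)$. Given $g\tilde g>0$, the expectation of $\gamma/\omega$ in the limit is thus

$$\frac{v^2}\pi\int\gamma\Big(\frac{-1}{\sqrt{g\tilde g}\,w}\Big)\frac{d^2w}{g\tilde g|w|^4}=\frac{v^2}\pi.$$

The event $g\tilde g>0$ has probability $\sigma^2>1/2$, which cancels against (A3). Bounded convergence in $N$ and monotone convergence in $t$ give

$$\lim_{t\to\infty}\limsup_N\Big|\mu_N(1_{W_t\ge1/4})-\frac1\pi\int fv^2\Big|=0.\tag{A4}$$

### 3. The upper bound

For a regular eigenvalue, let $\kappa=\max(1,\|R_a1_{\mathcal C}\|_8/\|R_a\|_2)$. Define $\kappa'$ likewise from $L_a$ and $M^T$. By Lemma 2(a,c), at least $dN/4$ edges have $\omega_e\ge1/\tau$, where $\tau=C(\kappa\kappa')^{96}$. Therefore

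$$\frac{O_{aa}}{N^2}\le\frac{4\tau}{dN}\sum_e|P_e|^2,\qquad\text{and}\qquad W_t<\tfrac14\ \Rightarrow\ \tau>t.$$

Apply (A1). On its right side we may replace $\mathcal C$ by the set $\mathcal C^*$ of the graph without the added edge. After this replacement, Lemma 1 gives $\mathbb E\tau^2\le C$. Hence

$$\mu_N(1_{\rm regular}1_{W_t<1/4})\le C/t.\tag{A5}$$

Lemma 3 and local convergence show that $N^{-1}\log|\det Y|$ converges in probability, for each $z\in\mathcal A$, to a deterministic radial function. These functions are bounded in probability in $L^2_{\rm loc}$, so we may integrate them against the Laplacian of a test function. The eigenvalue distribution thus converges on $\mathcal A$ to a deterministic rotation-invariant measure, which has no atoms there.

The expected fraction of irregular eigenvalues in $\operatorname{supp}f$ is therefore asymptotically at most $2\delta+o_\rho(1)$. They contribute at most $T\|f\|_\infty$ times this fraction to (4). Combine (A4) and (A5), and let $t\to\infty$, $\rho\to0$, $\delta\to0$ in that order. This proves the upper bound in (4) for every $T$.

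### 4. The lower bound

By (A4), it suffices to show that $\limsup_N\mu_N(1_{O_{aa}>TN}1_{W_t\ge1/4})\to0$ as $T\to\infty$ at fixed $t$. In (A2),

$$O_{aa}/N=N\|R\|_2^2\|L\|_2^2\,/\,|L^TR|^2.$$

So we must show that $N^{-1/2}|L^TR|$ is bounded away from zero in probability on our event.

Call a vertex *thin* if its in-degree and out-degree are both one. A *relay* is a thin vertex, other than $x$ and $y$, whose neighbours are not thin. Replace the two edges $J_1,J_2$ through each relay by a single edge of weight $J_1J_2/z$. Discard the relays and all isolated vertices other than $x,y$.

By the Schur complement formula, this reduced graph determines $R$ and $L$ on its vertices. If $\mathcal S$ is the set of its edges that came from relays, then

$$L^TR=\text{const}+z^{-1}\sum_{e\in\mathcal S}J_eR(y_e)L(x_e),$$

where the constant depends only on the reduced graph.

Given the reduced graph, $\mathcal S$ is a subset of the edges without thin endpoints. Its probability has the form $c_{|\mathcal S|}\prod_{e\in\mathcal S}r(J_e)$, where $r$ is the density of $J_1J_2/z$ divided by $\gamma$. The function $r$ is bounded above and below on moderate weights.

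Among the moderate edges without thin endpoints, consider two classes:

- $E_1$ consists of those with $|R(y_e)L(x_e)|\ge\delta'$.
- $E_0$ consists of those forming a whole component that avoids $x,y$. On these, $R=L=0$.

For small $\delta'$, with probability close to one, (A3) supplies at least $dN/8$ edges in $E_1\setminus\mathcal S$. Isolated paths of length two supply at least $cN$ edges in $E_0\cap\mathcal S$. Choose a uniform maximal pairing of $E_0$ with $E_1$. With high probability, at least $c'N$ pairs have exactly one member in $\mathcal S$.

Condition on these pairs and on the status of all other edges. The choices within the pairs are independent and have probabilities bounded below. Each changes $L^TR$ by at least $c\delta'$.

The Kolmogorov–Rogozin inequality [17] says that a sum of $n$ independent two-valued variables, with gaps at least $b$ and probabilities bounded below, lies in a given disc of radius $s$ with probability at most $C(1+s/b)/\sqrt n$. The conditional probability of $|L^TR|\le s\sqrt N$ is thus at most $Cs/\delta'+o(1)$. Letting $s\to0$ and then $\delta'\to0$ completes the proof of (4). ∎

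## Appendix B. Null vectors and small singular values

### 1. Proof of Lemma 1

Put $p=192$ and $k=6p$. For a set $X$ of rows, let $\Pi^X$ be the orthogonal projection onto $\{u:(Yu)_x=0\text{ for }x\notin X\}$. It has rank $|X|$ almost surely. Let $|c|_X$ be the Euclidean norm of the functional $u\mapsto c\cdot u$ on this space.

A *state* consists of sets $U\subset X$, a vertex $y\in X\setminus U$, and the list of weighted edges entering $U$, all of which start in $X$. For a constant $m$ chosen below, let $K\le N^p$ be the least number such that, conditionally on any state,

$$\mathbb E\big[1_{y\in\mathcal C^*}(N\Pi^X_{yy})^p\big]\le K(|X|+m)^{2p}.\tag{B1}$$

It suffices to prove $K\le C$. Indeed, $|R(y)|^2/\|R\|_2^2\le N\Pi^{\{x,y\}}_{yy}$, and Jensen's inequality then gives the lemma. States with $|X|>\sqrt N$ satisfy (B1) with constant one, so assume $|X|\le\sqrt N$.

*Exploration.* Set $V_0=\{y\}$. For $j<r$, reveal the edges entering $V_j$, and let $V_{j+1}$ be their sources outside $X\cup V_0\cup\dots\cup V_j$. Put $V=\bigcup_{j<r}V_j$ and $X'=X\cup V\cup V_r$. The number $D$ of revealed edges has all moments bounded.

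Call a revealed edge *colliding* if its source is in $X$ or sends another edge into $V$. More than $k$ colliding edges require more than $3p$ occasions on which a source has already been seen. Since $D\le N^{0.01}$ except with probability smaller than any power of $N$, this has probability $O(N^{-p})$. It contributes $O(1)$ to (B1), and we exclude it.

For $x\in X'\setminus X$, let $a_x$ be the unrevealed part of row $x$ of $M$. Given the revealed data, these vectors are independent of each other and of $\Pi^{X'}$, and

$$\mathbb E\,N|a_x|_{X'}^2\le d\operatorname{Tr}\Pi^{X'}=d|X'|.$$

Let $\Lambda$ be the $(k+1)$-st largest of the numbers $N|a_x|^2_{X'}$, or zero if there are fewer. Its conditional tail is at most $(Dd|X'|/t)^{k+1}$, so $\mathbb E\Lambda^p\le C|X|^p$.

*The recursion.* Call a revealed edge *usable* if it is moderate and non-colliding, and its source $x$ lies in $\mathcal C^*$ and has $N|a_x|^2_{X'}\le\Lambda$. For $w\in V\cap\mathcal C^*$, the usable edges entering $w$ satisfy

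$$s_w:=\sum|J_e|^2\ge(1-\varepsilon/2)d-2kA^2\ge(1-\varepsilon)d.$$

For $u$ in the range of $\Pi^X$, the row equations at their sources give

$$u(w)=\sum_e\frac{\bar J_e}{s_w}\big(zu(x_e)-a_{x_e}\cdot u\big).$$

Iterating $r$ times from $y\in\mathcal C^*$, and using $\sum|J_e|/s_w\le A$, we obtain

$$(\Pi^X_{yy})^{1/2}\le\Big|\sum_{w\in V_r\cap\mathcal C^*}c_we_w\Big|_{X'}+C\sqrt{\Lambda/N}.$$

Here $|c_w|^2\le(1-\varepsilon)^r\nu_w$, where $\nu_w$ is the product of $|J_e|^2/s_{y_e}$ along the usable path from $w$ to $y$. If there is no such path, $\nu_w=0$. Note that $\sum\nu_w=1$.

The phases of the usable edges leaving $V_r$ are independent and uniform. They affect neither $\Pi^{X'}$ nor the selection of usable edges. Khintchine's and Jensen's inequalities therefore bound the left side of (B1) by

$$C|X|^p+C_p(1-\varepsilon)^{rp}\,\mathbb E\sum_{w\in V_r}\nu_w1_{w\in\mathcal C^*}(N\Pi^{X'}_{ww})^p,$$

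where $C_p$ depends only on $p$.

Bound $\nu_w$ by $\bar\nu_w$, the sum of $\prod\big(|J_e|^2/((1-\varepsilon)d)\big)$ over all paths from $w$ through the successive layers. This depends only on the revealed data, and $\mathbb E\sum\bar\nu_w\le(1-\varepsilon)^{-r}$. Each triple $(U\cup V,X',w)$ defines a state, so (B1) applies to it.

Choose $r$ with $C_p(1-\varepsilon)^{r(p-1)}\le1/4$. Then choose $m$ with $\mathbb E\sum\bar\nu_w(1+D/m)^{2p}\le2(1-\varepsilon)^{-r}$. We obtain $K\le K/2+C$. ∎

### 2. Proof of Lemma 2

*Sparsity.* With probability tending to one:

**(S)** If $|U|\le d^{-7}N$, at most $3|U|$ edges enter $U$ from vertices that lie in $U$ or send at least two edges into $U$.

Otherwise $U$ and some $n\le4|U|$ outside vertices would span at least $\max(3|U|,2n)\ge1.2(|U|+n)$ edges. The expected number of such sets of size $s$ is at most $[e^{2.2}d^{1.2}(s/N)^{0.2}]^s$. The sum over $s\le5d^{-7}N$ tends to zero.

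Every $S$ with $d^{-7}N\le|S|\le0.9N$ also has at least $1.05|S|$ in-neighbours. Indeed, the failure probability at size $s$ is at most $\binom Ns\binom N{\lfloor1.05s\rfloor}e^{-0.05ds}$. The edge count in (a) follows from a Poisson tail bound and a union over $4^N$ pairs of sets.

*The core.* Let $B_0$ consist of the vertices with any of the following defects:

- in-degree or out-degree above $2d$;
- an outgoing weight of modulus above $d$;
- $\sum|J_e|^2<(1-\varepsilon/4)d$ over moderate incoming edges.

With high probability, the size of $B_0$ and the number of edges entering it are at most $e^{-cd}N$.

Start with $B=B_0$. Call a row *good* if its vertex and all its out-neighbours lie outside $B$. Successively add to $B$ any vertex that receives seven edges from rows that are not good. Let $\mathcal C$ be the final complement of $B$.

By (S), at most $3/7$ of $B$ has been added at any stage. Hence $B$ and the set of non-good rows have size at most $e^{-cd}N$, with a smaller $c$. Each vertex of $\mathcal C$ receives moderate edges from good rows with $\sum|J_e|^2\ge(1-\varepsilon/4)d-6A^2$. This proves (a). It also shows that there are at least $3\sqrt d$ such edges per vertex.

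Using (S) for small sets and the preceding expansion for large ones, we get

$$\#\{\text{good rows with an edge into }S\}\ge1.02|S|+1\qquad(\emptyset\ne S\subset\mathcal C,\ |S|\le0.9N).\tag{B2}$$

*Proof of (b).* Divide $B$ into clusters by joining vertices at undirected distance at most two. By (S), at least half of each cluster $Q$ lies in $B_0$. So $Q$ is contained in a tree with $t\le2|Q|$ vertices, at least $t/4$ of them in $B_0$. If the edges inside $Q$ form a forest, the tree can be chosen to contain them.

The expected number of trees with $t$ vertices is at most $N(2ed)^t$. Given a tree, the probability that $t/4$ of its vertices lie in $B_0$ is at most $e^{-cdt}$. To see this, note that at most $4t/d$ vertices have degree above $d/2$ in the tree. At the others, each defect has probability at most $e^{-cd}$. Incoming defects are independent across vertices, and so are outgoing ones.

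Set

$$w_Q=|Q|\Big(1+\sum_{x_e\in Q}|J_e|\Big)\prod_{x_e,y_e\in Q}(1+|J_e|).$$

The tree count and the Cauchy–Schwarz inequality bound the expectation of $\sum w_Q^{10}$ over forest clusters by $CN$, on the high-probability events above. A cluster containing a cycle requires one further edge, which costs a factor $t^2d/N$. The total size and total outgoing weight of such clusters thus have bounded expectation.

By Markov's inequality, these quantities obey the same bounds, with constants $C_\delta$, with probability at least $1-\delta$. Let $\mathcal Z$ be the set of eigenvalues of the blocks $M_{QQ}$ belonging to clusters with a cycle.

Now solve

$$(M_{QQ}-z)u_Q=(Yu)_Q-M_{Q\mathcal C}u_{\mathcal C}.$$

For a forest cluster, each entry of the inverse comes from at most one path. Since $|z|>1$,

$$\max_Q|u|\le w_Q\Big(\|Yu\|_\infty+\max_{y\in\mathcal C:\,Q\to y}|u(y)|\Big).$$

For the other clusters this holds with a constant in place of $w_Q$, because $\operatorname{dist}(z,\mathcal Z)\ge\rho$. A vertex of $\mathcal C$ is adjacent to at most one cluster. Summation and Cauchy–Schwarz give (b).

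*Proof of (c).* By (b), $\|u1_{\mathcal C}\|_4\ge c$. By Paley–Zygmund, $|u|\ge c$ at $c\kappa^{-8}N$ vertices of $\mathcal C$.

Let $S(a)=\{y\in\mathcal C:|u(y)|\ge a\}$, with $a\ge2A\|Yu\|_\infty$. Take a moderate edge from a good row into $S(a)$. In that row's equation, some other term must involve a vertex of $S(a/d^3)$. Thus the source lies in $S(a/d^3)$ or sends two edges into it.

By (S), either $|S(a/d^3)|\ge\sqrt d\,|S(a)|$ or $|S(a/d^3)|>d^{-7}N$. Iteration gives

$$|S(a_0)|>d^{-7}N,\qquad a_0=c\kappa^{-48}.\tag{B3}$$

To go from this density to $0.9$, we use a counting argument. For $n\in\mathbb Z[i]^N$, let $\ell_y$ be the least integer $\ell\ge0$ with $|n_y|<2^\ell$. With probability at least $1-e^{-N}$, the following holds for all $|z|\le\sqrt d$, all row sets $I$, and all $n$. If $|(Yn)_x|\le d^3$ for $x\in I$, then

$$\sum_{x\in I}\max_{x\to y}\ell_y\le1.01\sum_y\ell_y+\max_y\ell_y+C_1N.\tag{B4}$$

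Indeed, fix the graph, $I$ and $\ell$. There are at most $C^N4^{\sum\ell_y}$ vectors $n$, and $z$ may be rounded to one of $C4^{\max\ell}$ points. The Gaussian rows satisfy the rounded constraints with probability at most $C^N4^{-\sum_{x\in I}\max_{x\to y}\ell_y}$. For large $C_1$, the sum over all $I$ and $\ell$ violating (B4) is at most $e^{-N}$.

Take $b=2^{-j}a_0$, and assume $\|Yu\|_\infty\le b$. Let $n$ be a nearest lattice point to $u1_{\mathcal C}/b$, and let $I$ be the set of good rows. Then (B4) applies.

If $n$ had at most $0.9N$ nonzero entries, summing (B2) over its level sets would give $\sum\ell_y\le100C_1N$. But (B3) gives $\sum\ell_y\ge(j-1)d^{-7}N$. This is a contradiction for a large constant $j$. Hence $|u|\ge b/2$ at $0.9N$ vertices. ∎

### 3. Proof of Lemma 3

Adding the edges one at a time multiplies $\det Y$ by factors $1+J\Gamma$ with $J$ independent of $\Gamma$. Uniformly in $\Gamma$, we have $\mathbb P(|1+J\Gamma|<t)\le Ct^2$. Together with Hadamard's inequality, this bounds $\Delta_1$ in $L^2$. It therefore suffices to prove the lemma in probability.

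Let $n(t)$ be the fraction of singular values of $Y$ that are at most $t$. We show that, with probability arbitrarily close to one, $n(t)\le t^{1/200}$ for all sufficiently small dyadic $t$. The lemma then follows by integration.

Let $g_y^t$ and $\tilde g_x^t$ be the diagonal entries of $t(Y^*Y+t^2)^{-1}$ and $t(YY^*+t^2)^{-1}$. Then

$$g^t_{y_e}\tilde g^t_{x_e}=\partial_{J_e}\partial_{\bar J_e}\log\det(Y^*Y+t^2).$$

The determinant has the form $a|J_e-J_0|^2+b$ with $a,b>0$, so the integral over $J_e$ equals $\pi$. Thus $\mathbb E\sum_eg^t_{y_e}\tilde g^t_{x_e}\le dN$. By Markov's inequality we may assume that this sum is at most $t^{-1/2}N$ for all small dyadic $t$. We may also assume that $z$ is regular.

By Lemma 2(a), after transposing if necessary, the set $U=\{y:g_y^t<t^{-1/2}\}$ has more than $N/5$ elements. The spectral projection of $Y^*Y$ onto $[0,t^2]$ has diagonal entries at most $2t^{1/2}$ on $U$.

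Suppose $n=n(t)>t^{1/200}$. The range of this projection contains a subspace $V$ of dimension at least $nN/2$ on which

$$\|u1_U\|_2^2\le4t^{1/2}n^{-1}\|u\|_2^2.$$

Take an extreme point $u$ of $\{u\in V:\|u\|_\infty\le1,\ \|Yu\|_\infty\le t^{1/2}\}$. At least $\dim V$ constraints are tight. At most $tN$ of them are row constraints, since $\|Yu\|_2\le t$. Hence $\|u\|_2^2\ge n/4$.

Lemma 2(c), with $\kappa=2/\sqrt n$, gives $|u|\ge cn^{25}$ at $N/10$ vertices of $U$. So $n^{51}\le Ct^{1/2}$, a contradiction for small $t$. ∎

## Appendix C. The cavity Green's function

### 1. Messages

Form a bipartite network whose nodes are the rows and columns of $Y$. It has a link with entry $J_e$ for each edge, and a link with entry $-z$ for each vertex. Let $w_f$ be the squared modulus on link $f$, and let $H$ be the Hermitian matrix of the network.

For $\eta>0$, Brouwer's theorem gives positive messages satisfying

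$$m_{u\to f}^{-1}=\eta+\sum_{f'=\{u,u'\}\ne f}w_{f'}\,m_{u'\to f'}.$$

Let $Z_u$ be the same sum with $f$ included. For $f=\{u,u'\}$, put

$$q_u=\frac\eta{Z_u},\qquad p_f=\frac{w_fm_{u'\to f}}{Z_u}=\frac{w_fm_{u\to f}m_{u'\to f}}{1+w_fm_{u\to f}m_{u'\to f}}.$$

Then $\pi_u=(q_u,(p_f)_{f\ni u})$ is a probability vector, and

$$p_f(1-p_f)=\frac{w_f}{Z_uZ_{u'}}.\tag{C1}$$

On a tree, the Schur formula for $\psi=(\eta+iH)^{-1}e_u$ gives $\psi(u)=1/Z_u$ and $iH_{uu'}\psi(u')=p_f$.

These identities hold approximately whenever the ball of radius $r$ about $u$ is a tree. The messages solve the problem on that ball exactly, with $\eta$ increased on its boundary. The difference $\phi$ of the two resolvent columns has Euclidean norm at most $2/\eta$ and solves $(\eta+iH)\phi=0$ in the interior.

Let $E_j$ be its squared norm within distance $j$, and let $\bar w$ bound the absolute row sums of $H$ in the ball. Taking the real part of the inner product with $\phi$ within distance $j$ gives

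$$\eta E_j\le\tfrac12\bar w\,(E_{j+1}-E_{j-1}).$$

Hence $E_1\le4\eta^{-2}(1+2\eta/\bar w)^{-(r-2)/2}$. On the limiting tree, $\bar w=o(r)$ in probability, because row sums have all exponential moments.

This proves the local convergence stated in Section 2, and Eq. (3). The approximation is uniform in the phases and under bounded rescaling of the weights.

### 2. Tightness as $\eta\downarrow0$

Take a subsequential limit in law of the tree marked by the messages, valued in $[0,\infty]$, and by $p,q$. We allow $z$ to vary in a compact subset of $\mathcal A$. The message equations persist in the limit. So does the mass transport principle [18], which equates the expected mass sent and received by the root.

*The limit $g$ is finite.* Let $S$ be the set of columns with $Z=0$. Such a column receives only zero messages and sends only infinite ones. A row linked to $S$ thus has $Z=\infty$ and $q=0$.

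If this row has $p_f>0$ on a link to another column, that column sends $\infty$ along $f$ and receives $0$. It therefore lies in $S$ as well. So each row linked to $S$ sends mass one to $S$, while each column receives at most one.

Every row is linked to its own column. By mass transport, a vertex with an out-neighbour in $S$ must then lie in $S$, almost surely.

Suppose that $\mathbb P(g=\infty)>0$. With positive probability the root has two out-neighbours with $g_i=\infty$ and an in-neighbour with $\tilde g_j>0$. These out-neighbours lie in $S$, but the root does not. This is a contradiction.

*The limit is not identically zero.* Otherwise, divide $g(\eta)$ by a median and take a limit $X$. Both $\mathbb P(X\ge1)$ and $\mathbb P(X\le1)$ are at least $1/2$. By (3), $X$ stochastically dominates $\sum|J_i|^2X_i/|z|^2$.

If $\mathbb P(X=\infty)$ were positive, it would be at least $\sigma>1/2$. So $X$ is finite. The concave function $\varphi(t)=1-\mathbb Ee^{-tX}$ satisfies

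$$\varphi(t)\ge1-\exp\big(-d\,\varphi(t)\,\mathbb E\min(1,|J|^2/|z|^2)\big).$$

Letting $t\downarrow0$ gives $d\,\mathbb E\min(1,|J|^2/|z|^2)\le1$. This is false on $\mathcal A$ for large $d$.

By (3), $\mathbb P(g>0)$ solves $x=1-e^{-dx}$, and so equals $\sigma$. On a finite forward tree, $g(\eta)=O(\eta)$. Hence $\log g(\eta)$ is tight, conditionally on an infinite forward tree.

Finally, $g\le\min(1/\beta,\alpha/|z|^2)$, with $\alpha$ and $\beta$ independent. For some $b>0$ and all small $\eta$, we have $\mathbb P(\beta<b)\le e^{-d/2}$. Thus

$$\mathbb Eg^j\le b^{-j}+e^{-d/2}\,\mathbb E\alpha^j.$$

Taking $j=1$ and then $j=2$ bounds $\mathbb Eg(\eta)^2$, locally uniformly in $z$.

### 3. Exchange of the limits

Write $\mathbb E_\theta$ and $\mathbb P_\theta$ for averages over the phases, with the graph and the moduli fixed. Replace $J_e$ by $e^{h_e/2}J_e$ and set

$$\Psi_\eta(h)=\mathbb E_\theta\log\det(Y^*Y+\eta^2),\qquad\eta\ge0.$$

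This function is convex, being the torus average of a plurisubharmonic function. Its partial derivatives lie in $[0,1]$.

Let $\Gamma_e$ be the entry $G_{y_ex_e}$ computed without $e$. Jensen's formula gives, almost surely,

$$\partial_e\Psi_0(0)=\mathbb P_\theta(|J_e\Gamma_e|>1)=:p_e^0.$$

For fixed $\eta>0$, Subsection 1 gives $\sum_e|\partial_e\Psi_\eta(h)-p_e(h)|=o(N)$ in mean, uniformly in $\|h\|_\infty\le1$.

Let $\pi^{(3)}_u$ be the third largest entry of $\pi_u$ at $h=0$, or zero if there are fewer than three entries.

**Lemma 4.** *For every $\delta>0$, with $x_e$ regarded as a row node,*

$$\lim_{\eta\downarrow0}\limsup_N\frac1N\,\mathbb E\sum_e1\{\pi^{(3)}_{x_e}\ge\delta\}\,|p_e^0-p_e|=0.\tag{C2}$$

*Proof.* For a probability vector $\pi$ and increments $b_i=\pi_ia_i$ summing to zero, direct expansion gives

$$\sum_ib_i^2\Big(\frac1{\pi_i}-\frac1{1-\pi_i}\Big)=\sum_i\frac{\pi_i}{2(1-\pi_i)}\sum_{j,k\ne i}\pi_j\pi_k(a_j-a_k)^2\ge\pi^{(3)}\Big(\sum_i|b_i|\Big)^2.\tag{C3}$$

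The inequality uses $1-\pi_j-\pi_k\ge\pi^{(3)}$ for $j\ne k$.

Let $[\,\cdot\,]$ denote the change between $0$ and $h$. Summing (C1) against $[p_f]$ gives

$$\sum_f[p_f]\,[\log p_f(1-p_f)]+\sum_u[q_u]\,[\log q_u]=\sum_e[p_e]\,h_e\le2N\|h\|_\infty.$$

Split each link term equally between its two ends, and use $[q][\log q]\ge\frac12[q][\log q(1-q)]$. Integrating (C3) along the segment from $\pi_u(0)$ to $\pi_u(h)$ yields

$$\sum_u\pi_u^{(3)}\Big(\sum_i\big|[\pi_{u,i}]\big|\Big)^2\le8N\|h\|_\infty.\tag{C4}$$

Put $\phi_e=1\{\pi^{(3)}_{x_e}\ge\delta\}\operatorname{sign}(p_e^0-p_e)$. Convexity and $\Psi_0\le\Psi_\eta$ give, for $0<\tau\le1$,

$$\tau\,\phi\cdot\nabla\Psi_0(0)\le\Psi_\eta(\tau\phi)-\Psi_0(0)\le\tau\,\phi\cdot\nabla\Psi_\eta(\tau\phi)+N\,\mathbb E_\theta\Delta_\eta.$$

By (C4) and Cauchy–Schwarz, the average in (C2) is at most $\sqrt{8\tau/\delta}+\mathbb E\Delta_\eta/\tau+o(1)$. Apply Lemma 3 and then let $\tau\downarrow0$. ∎

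Now add $k\ge3$ edges, with independent Gaussian weights $a_i$, from one uniform vertex $x$ to uniform vertices $y_1,\dots,y_k$. By Mecke's formula, the graph rooted at one of these edges has a density with respect to the graph rooted at a typical edge. This density is a polynomial in the out-degree of $x$, and so is bounded in $L^2$. Thus (C2) applies to the added edges.

Suppose that the backward tree at $x$ and the forward trees at all $y_i$ are infinite. Then $\pi_x^{(3)}$ is bounded below in probability. Since the new edges multiply $\det Y$ by $1+\sum a_iG_{y_ix}$, we obtain on this event

$$\mathbb P_\theta\Big(|a_1G_{y_1x}|>\Big|1+\sum_{i\ge2}a_iG_{y_ix}\Big|\Big)-\frac{|a_1|^2g_1(\eta)\tilde g(\eta)}{1+\sum_i|a_i|^2g_i(\eta)\tilde g(\eta)}\longrightarrow0\tag{C5}$$

in probability, as $N\to\infty$ and then $\eta\downarrow0$.

The first term does not depend on $\eta$. Applying (C5) to each of the $k$ edges shows that $\log g_1(\eta)+\log\tilde g(\eta)$ is Cauchy in probability. Conditionally on the trees being infinite, the two summands are independent copies of one process. Hence each is Cauchy in probability. With Subsection 2, this proves Theorem 1(i). ∎

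## Appendix D. Proof of Theorem 2

Take infinite sequences of uniform vertices $x_j,y_i$, and pass to a subsequential joint limit of the resolvent entries and the trees. If the forward tree at $y_i$ or the backward tree at $x_j$ is finite, the entry vanishes. Discard those indices and put $Z_{ij}=G_{y_ix_j}/\sqrt{g_i\tilde g_j}$. We show that $Z$ is spherical and independent of the trees.

### 1. One column

We first take the limit of $[1:Z_{11}:\dots:Z_{k1}]=[u_0:\dots:u_k]$ in projective space, so no tightness is assumed. Conjugating $M$ by diagonal unitaries shows that its law, given the trees, is invariant under coordinate phases.

By (C5), for almost every $c\in\mathbb C^k$ and conditionally on the trees,

$$\mathbb P\Big(|c_1u_1|>\Big|u_0+\sum_{i\ge2}c_iu_i\Big|\Big)=\frac{|c_1|^2}{1+\sum_i|c_i|^2}.$$

Ties have probability zero for almost every $c$. Letting $|c_1|\to\infty$ gives $u_1\ne0$.

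The formula determines the law of $(u_0+\sum_{i\ge2}c_iu_i)/u_1$, and this law is the one obtained from a standard complex Gaussian vector $u$. By the Cramér–Wold theorem, given the trees,

$$(Z_{i1})_{i\ge1}\overset{d}{=}(\zeta_i/\zeta_0)_{i\ge1},\tag{D1}$$

with independent standard complex Gaussians $\zeta_i$. In particular the array is tight. By transposition, (D1) also holds for rows.

### 2. Adding edges

Add $n$ independent edges $x_j\to y_j$, $j\le n$. By Mecke's formula, weighting by a bounded local function of these edges is the same as weighting the original graph by the average of that function over $n$-tuples of edges. This average converges in $L^1$ to a constant.

In the limit, the new array at the remaining indices, together with their trees, therefore has the original law. It is independent of the added weights and of the trees at their ends. We call this property *stationarity*.

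Let $\Gamma=(G_{y_ix_j})_{i,j\le n}$ and $b=(G_{y_ix_0})_{i\le n}$, where $x_0$ is a further marked vertex. The new column at $x_0$ is

$$Ge_{x_0}+\sum_{j\le n}c_jGe_{x_j},\qquad c=-(J^{-1}+\Gamma)^{-1}b,\qquad J=\operatorname{diag}(J_j).$$

The map $J\mapsto c$ has the rational inverse $J_j=-c_j/(b+\Gamma c)_j$. So, given the array, $c$ has an almost everywhere positive density.

Consider the exchangeable sequence whose $i$-th term consists of the tree at $y_i$ and the vector $(Z_{i0},\dots,Z_{in})$. By stationarity and (D1), its directing measure has the following property almost surely. Almost every complex linear combination of the coordinates is a centred circular Gaussian, independent of the tree.

By continuity this holds for all combinations. The directing measure is thus the product of the tree law and a circular Gaussian law. De Finetti's theorem now shows that $Z$ is invariant under left unitary multiplication, with all trees held fixed. Right invariance follows by transposition.

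In particular, the conditional law of $Z$ is unchanged when the trees alone are permuted. By the Hewitt–Savage zero–one law, $Z$ is independent of the trees.

### 3. Identification of the law

Split a $(k+n)\times(k+n)$ corner $\mathbf Z$ into blocks $\mathbf Z_{11},\mathbf Z_{12},\mathbf Z_{21},\mathbf Z_{22}$, with $\mathbf Z_{11}$ of size $k$. Stationarity says that

$$\mathbf Z_{11}\overset d=\mathbf Z_{11}-\mathbf Z_{12}(S+\mathbf Z_{22})^{-1}\mathbf Z_{21}\tag{D2}$$

for almost every diagonal $S$. By the unitary invariance just proved, we may take $S$ to be an independent spherical matrix.

For a fixed matrix $B$,

$$(S+B)^{-1}\overset d=B^*(1+BB^*)^{-1}+(1+B^*B)^{-1/2}\,S\,(1+BB^*)^{-1/2}.$$

To see this, write the left side as $X_2(X_1+BX_2)^{-1}$ and regress $X_2$ on $X_1+BX_2$. Hence (D2) becomes

$$\mathbf Z_{11}\overset d=C_n+A_n^{1/2}S_kB_n^{1/2},\tag{D3}$$

where $S_k$ is an independent $k\times k$ spherical matrix and

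$$\begin{aligned}A_n&=\mathbf Z_{12}(1+\mathbf Z_{22}^*\mathbf Z_{22})^{-1}\mathbf Z_{12}^*,\\ B_n&=\mathbf Z_{21}^*(1+\mathbf Z_{22}\mathbf Z_{22}^*)^{-1}\mathbf Z_{21},\\ C_n&=\mathbf Z_{11}-\mathbf Z_{12}\mathbf Z_{22}^*(1+\mathbf Z_{22}\mathbf Z_{22}^*)^{-1}\mathbf Z_{21}.\end{aligned}$$

By the Schur formula,

$$\begin{pmatrix}1+A_n&C_n\\-C_n^*&1+B_n\end{pmatrix}^{-1}\quad\text{is a compression of}\quad\begin{pmatrix}1&\mathbf Z\\-\mathbf Z^*&1\end{pmatrix}^{-1}.$$

The latter has norm at most one. Left and right invariance, with the second moments of Haar matrix coefficients, show that the compression is $a_nI+o(1)$ in probability. Here $a_n$ is the normalized trace of $(1+\mathbf Z\mathbf Z^*)^{-1}$, and it depends on $k$ only through the total size $k+n$.

Take $k=1$. If the compression tends to zero, then $|C_n|^2+A_nB_n\to\infty$, and the right side of (D3) escapes to infinity. Its law is fixed, so $a_n$ is bounded away from zero in probability.

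Along a subsequence, (D3) now gives $\mathbf Z_{11}\overset d=tS_k$. The scalar $t=\lim(a_n^{-1}-1)$ is independent of $S_k$ and has the same law for all $k$. For $k=1$, (D1) gives $tS_1\overset d=S_1$.

Thus $t>0$. The characteristic function of $\log|S_1|$ is nonzero near the origin, so that of $\log t$ equals one there. Hence $t=1$, and every subsequential limit is (5). ∎
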